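# A short proof of the uniform convergence rates for covariate-adjusted mean and covariance estimators under a general weighing scheme

Claude

*Autonomous unpublished manuscript*

**Keywords:** Functional data, Jensen's inequality, Local linear smoothing, Uniform convergence, Weighing schemes

**Abstract**

Yan, Wang, Sun and Zhao (2024) obtained almost sure uniform rates for local linear estimators of the mean and covariance functions of functional data with a scalar covariate. We prove both rates by one short argument that needs no grid, no splitting at a truncation level, no Bernstein inequality and no cofactor expansion. A Lipschitz kernel is an average of translates of a bounded function, so Jensen's inequality turns a pointwise exponential bound into a uniform one. The pointwise bound comes from a scalar inequality. The rates, moment conditions and weight conditions are those of the original theorems, for sparse and dense designs alike. We make explicit what the original proof uses tacitly: independent sampling, small bandwidths, a covariate density bounded away from zero, a bounded mixed derivative of the mean and, for the covariance rate, the conditions for mean estimation.

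## 1. Introduction

Uniform error bounds for estimated mean and covariance functions underlie much of the theory of functional data. For local linear smoothers, Yao *et al.* [15] treated sparse designs. Li and Hsing [12] obtained almost sure rates for any number of observations per curve, and Zhang and Wang [16] allowed general subject weights. More recently, Guo *et al.* [8] gave non-asymptotic bounds in high dimensions, and Im and Jeon [10] gave rates in probability for local constant estimators on manifolds.

Covariate-dependent means and covariances were studied by Jiang and Wang [11] and Liebl [13]. Yan *et al.* [14] combined this setting with general weights. In their model,

$$Y_{ij}=X_i(T_{ij},Z_i)+\varepsilon_{ij},\qquad j=1,\dots,m_i,\quad i=1,\dots,n, \tag{1}$$

where $X_i$ is a random function on $[0,1]^2$, the times $T_{ij}$ and covariates $Z_i$ have densities $f$ and $g$ on $[0,1]$, and the $\varepsilon_{ij}$ are measurement errors. The targets are $\mu(t,z)=EX_i(t,z)$ and $G(t,s,z)=\operatorname{cov}\{X_i(t,z),X_i(s,z)\}$.

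The proofs in [12], [14] and [16] follow a classical pattern, found for example in Härdle *et al.* [9]. One passes to a grid, controls the oscillation between grid points, truncates the responses, estimates the discarded tail and its expectation, and applies Bernstein's inequality. The result is inserted into an explicit formula for the estimator, and the work is then repeated for the covariance.

We replace the probabilistic part of this pattern by two elementary facts:

$$\phi(s)=\int_0^\infty e^{-c}(\phi+\phi')(s-c)\,dc,\qquad e^{y-|y|^q}\le 1+y+y^2. \tag{2}$$

The first holds for compactly supported Lipschitz $\phi$, and with Jensen's inequality it removes the supremum. The second holds for real $y$ and $q\ge1$, and it handles unbounded responses at the cost of one term that obeys the strong law of large numbers.

Both devices have antecedents. Controlling a supremum through an integral of a convex function is the idea behind the lemma of Garsia *et al.* [7] and behind PAC-Bayesian bounds such as those of Audibert and Catoni [1]. Scalar inequalities like the one in (2) drive the bounds of Bercu and Touati [2], Delyon [4], Catoni [3] and Fan *et al.* [6]. Our second-moment calculation is the one in [12,14,16]. The contribution here is to combine these ideas into a short proof of the theorems of [14].

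Section 2 gives the estimators and the theorems. Section 3 explains why certain tacit conditions must be stated, and Section 4 compares the proofs. The conditions and the complete proof are in the Appendix.

## 2. Methodology

### 2.1. Estimation procedure

Write $(m)_l=m(m-1)\cdots(m-l+1)$ and $K_h(\cdot)=K(\cdot/h)/h$ for a kernel $K$. Fix nonnegative weights with $\sum_i m_i\omega_i=\sum_i(m_i)_2\nu_i=1$. As in [14], $\widehat\mu(t,z)$ is the intercept $\gamma_0$ of the minimizer of

$$\sum_{i=1}^n\omega_i\sum_{j=1}^{m_i}K_{h_{\mu t}}(T_{ij}-t)K_{h_{\mu z}}(Z_i-z)\{Y_{ij}-\gamma_0-\gamma_1(T_{ij}-t)-\gamma_2(Z_i-z)\}^2. \tag{3}$$

With $G_{ijk}=\{Y_{ij}-\widehat\mu(T_{ij},Z_i)\}\{Y_{ik}-\widehat\mu(T_{ik},Z_i)\}$, the estimator $\widehat G(t,s,z)$ is the intercept of the minimizer of

$$\begin{aligned}\sum_{i=1}^n\nu_i\sum_{1\le j\ne k\le m_i}&K_{h_{Gt}}(T_{ij}-t)K_{h_{Gt}}(T_{ik}-s)K_{h_{Gz}}(Z_i-z)\\&\times\{G_{ijk}-\gamma_0-\gamma_1(T_{ij}-t)-\gamma_2(T_{ik}-s)-\gamma_3(Z_i-z)\}^2.\end{aligned} \tag{4}$$

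### 2.2. Asymptotic results

The stochastic parts of the rates are

$$\delta_{n1}=\left[\frac{\log n}{h_{\mu z}}\sum_{i=1}^n\omega_i^2\left\{\frac{m_i}{h_{\mu t}}+(m_i)_2\right\}\right]^{1/2},$$

$$\delta_{n2}=\left[\frac{\log n}{h_{Gz}}\sum_{i=1}^n\nu_i^2\left\{\frac{(m_i)_2}{h_{Gt}^2}+\frac{(m_i)_3}{h_{Gt}}+(m_i)_4\right\}\right]^{1/2}.$$

**Theorem 1.** *Assume (A1)–(A5) and (B1)–(B4) of the Appendix. Almost surely, $\widehat\mu$ is uniquely defined on $[0,1]^2$ for all large $n$, and*

$$\sup_{t,z\in[0,1]}|\widehat\mu(t,z)-\mu(t,z)|=O(h_{\mu t}^2+h_{\mu z}^2+\delta_{n1}).$$

**Theorem 2.** *Assume (A1)–(A6), (B1)–(B4) and (C1)–(C4) of the Appendix. Almost surely, $\widehat G$ is uniquely defined on $[0,1]^3$ for all large $n$, and*

$$\sup_{t,s,z\in[0,1]}|\widehat G(t,s,z)-G(t,s,z)|=O(h_{\mu t}^2+h_{\mu z}^2+\delta_{n1}+h_{Gt}^2+h_{Gz}^2+\delta_{n2}).$$

These are the rates of Theorems 1 and 2 in [14], since the products $h_{\mu t}h_{\mu z}$ and $h_{Gt}h_{Gz}$ displayed there are dominated by the sums of squares. The counts $m_i$ may differ between subjects and may grow with $n$ at any speed.

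## 3. Examples

Three of our hypotheses are used in the proofs of [14] without appearing explicitly in its statements, and none of them can simply be omitted. The examples below show this and are not needed for the proof. Unless stated otherwise, take $f=1$, $m_i=2$, $\omega_i=\nu_i=1/(2n)$, $X_i=\mu$, $\varepsilon_{ij}=0$ and moment exponents $\alpha=\beta=10$.

### 3.1. A vanishing covariate density

Let $\mu=0$ and $g(z)=6z^5$, and let all bandwidths equal $n^{-1/4}$. All conditions listed in [14] hold. However, $P(\min_iZ_i\le n^{-1/4})\le n^{-1/2}$. With probability tending to one, the window at $z=0$ is empty and neither estimator is defined there.

### 3.2. An unbounded mixed derivative

Let $g=1$, $h_{\mu t}=h_{\mu z}=h=n^{-1/8}$ and $\mu(t,z)=tz\log(t+z)$, with $\mu(0,0)=0$. Both pure second derivatives are bounded, and $\delta_{n1}=o(h^2)$. Moreover,

$$\mu(hu_1,hu_2)=h^2(\log h)u_1u_2+h^2\mu(u_1,u_2).$$

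Under the density $4K(u_1)K(u_2)$ on $[0,1]^2$, the least squares affine approximation to $u_1u_2$ is $\kappa u_1+\kappa u_2-\kappa^2$, where $\kappa=2\int_0^1uK(u)\,du>0$. By Lemma A.1, which uses no smoothness of $\mu$, the empirical fit to $u_1u_2$ at the origin converges to this function. The second term in the display contributes $O(h^2)$. Hence $\widehat\mu(0,0)\sim\kappa^2h^2\log(1/h)$ almost surely, which exceeds the rate in Theorem 1.

### 3.3. Unrestricted weights for the mean

Theorem 2 of [14] does not list (B1)–(B4), although its proof invokes the rate for $\widehat\mu$. Without them one could put all the weight in (3) on the first subject. The residuals of the other subjects would then be undefined.

## 4. Discussion

The table shows what becomes of each part of the earlier argument.

| Proof in [14], following [16] | Present proof |
|---|---|
| Grid, two oscillation terms, union bound | One use of Jensen's inequality, (A.8) |
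| Sign splitting, truncation, two tail terms, Bernstein's inequality | One scalar inequality, giving (A.6) |
| Cofactor formulas of orders three and four | A lower bound for the design matrix |
| Separate mean and covariance arguments, the latter citing Theorem 5.2 of [16] | One self-contained argument, applied twice |

Apart from elementary inequalities, the probabilistic tools are the Borel–Cantelli lemma, the strong law and Doob's maximal inequality. The last is used only to dominate the measurement errors when $m_i$ varies with $n$, since the supremum of the underlying curve does not bound these errors.

The argument needs no derivatives of $f$ or $g$ and no relation between the time and covariate bandwidths. We have not tried to relax the lower bounds on the bandwidths in (B3) and (C3). See [10] for results in that direction in another setting.

## Appendix

### Conditions

Put $U_i=X_i-\mu$ and let $\|\cdot\|_\infty$ be the supremum norm. As usual, $X_i$ is jointly measurable and $\|U_i\|_\infty$ is measurable.

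*Kernel, sampling and smoothness*

**(A1)** $K$ is a symmetric probability density vanishing outside $[-1,1]$.

**(A2)** $K$ is Lipschitz continuous.

**(A3)** The families $(X_i)$, $(Z_i)$, $(T_{ij})$ and $(\varepsilon_{ij})$, $i,j\ge1$, are mutually independent. Each is i.i.d. and does not change with $n$, and $E\varepsilon_{ij}=0$. The counts, weights and bandwidths are nonrandom and may depend on $n$.

**(A4)** $f$ and $g$ are bounded above and away from zero on $[0,1]$.

**(A5)** All second-order partial derivatives of $\mu$ are bounded.

**(A6)** All second-order partial derivatives of $G$ are bounded.

*Mean estimation*

**(B1)** $h_{\mu t},h_{\mu z}\le1/2$ for large $n$.

**(B2)** $\delta_{n1}\to0$.

**(B3)** For some $\alpha>2$, $E\|U_1\|_\infty^\alpha+E|\varepsilon_{11}|^\alpha<\infty$ and $h_{\mu t}h_{\mu z}\delta_{n1}(n/\log n)^{1-1/\alpha}\to\infty$.

**(B4)** $\max_i m_i\omega_i=O(1/n)$.

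*Covariance estimation*

**(C1)** $h_{Gt},h_{Gz}\le1/2$ for large $n$.

**(C2)** $\delta_{n2}\to0$.

**(C3)** For some $\beta>2$, $E\|U_1\|_\infty^{2\beta}+E|\varepsilon_{11}|^{2\beta}<\infty$ and $h_{Gt}^2h_{Gz}\delta_{n2}(n/\log n)^{1-1/\beta}\to\infty$.

**(C4)** $\max_i(m_i)_2\nu_i=O(1/n)$.

Conditions (B2)–(B4) and (C2)–(C4) are equivalent to their namesakes in [14]. The divergent quantities in (B3) and (C3) are the square roots of those printed there. Conditions (B1) and (C1) hold whenever the bandwidths tend to zero, as they do in the proofs of [14]. Condition (A3) spells out the sampling model. The lower bound on $g$ and the mixed derivative in (A5) were discussed in Section 3.

Like the proofs of [14], we read (A2) on the whole real line. Remark A.1 also covers kernels that are Lipschitz only on $[-1,1]$.

### Auxiliary results and proofs

We treat the mean ($r=1$) and the covariance ($r=2$) together by setting

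$$(w_i,h,b,q,\delta)=\begin{cases}(\omega_i,h_{\mu t},h_{\mu z},\alpha,\delta_{n1}),&r=1,\\(\nu_i,h_{Gt},h_{Gz},\beta,\delta_{n2}),&r=2.\end{cases}$$

Both lemmas assume (A1)–(A4), together with (B1)–(B4) if $r=1$ and (C1)–(C4) if $r=2$. Throughout, $n$ is large, and constants $C,C_0,C_1$ depend neither on $n$ nor on the evaluation point $x$.

Let $d=r+1$, $H=\operatorname{diag}(h,\dots,h,b)\in\mathbb R^{d\times d}$, $v=\det H=h^rb$ and $a=v\delta$. The definition of $\delta$, with (B2)–(B3) or (C2)–(C3), gives

$$\frac{a^2}{\log n}=\sum_iw_i^2\sum_{l=r}^{2r}(m_i)_l\,h^lb,\qquad v\ge a\ge\Big(\frac{\log n}{n}\Big)^{1-1/q}\ge\frac1n. \tag{A.1}$$

For subject $i$, let $J$ run over the $(m_i)_r$ ordered $r$-tuples of distinct indices in $\{1,\dots,m_i\}$. The design point $V_{iJ}=((T_{ij})_{j\in J},Z_i)$ has a density $f_V$ bounded above and away from zero on $[0,1]^d$. Define the envelopes

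$$F_{ij}=1+\|U_i\|_\infty+|\varepsilon_{ij}|,\qquad F_{iJ}=\prod_{j\in J}F_{ij},\qquad R_i=\sup_{m\ge1}\frac1m\sum_{j=1}^mF_{ij},$$

which are independent of the design points.

Averages of i.i.d. variables $\zeta_j\ge0$ form a reverse martingale, so Doob's inequality gives $E(\sup_m m^{-1}\sum_{j\le m}\zeta_j)^p\le\{p/(p-1)\}^pE\zeta_1^p$ for $p>1$ [5, Sections 4.4 and 4.7]. Taking $\zeta_j=|\varepsilon_{ij}|$ shows that the i.i.d. variables $R_i$ satisfy $ER_i^{rq}<\infty$. Also, $\sum_JF_{iJ}\le m_i^rR_i^r\le2(m_i)_rR_i^r$ if $m_i\ge r$, and the sum is empty otherwise. By (B4) or (C4), and by the strong law,

$$w_i\sum_JF_{iJ}\le\frac{CR_i^r}{n},\qquad\frac1n\sum_{i=1}^nR_i^{rq}=O(1)\quad\text{a.s.} \tag{A.2}$$

For a function $\phi$ on $\mathbb R^d$, an array $\eta=(\eta_{iJ})$ and $x\in\mathbb R^d$, put

$$M_x(\phi,\eta)=\sum_{i=1}^nw_i\sum_J\phi\{H^{-1}(V_{iJ}-x)\}\,\eta_{iJ}.$$

Since $\sum_i(m_i)_rw_i=1$, a change of variables gives

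$$EM_x(|\phi|,F)\le Cv\int|\phi|. \tag{A.3}$$

Call $\eta$ *admissible* if each $\eta_{iJ}$ is a measurable function of the variables of subject $i$ and $|\eta_{iJ}|\le CF_{iJ}$. Finally, let $\mathcal K(u)=\prod_{k=1}^dK(u_k)$.

**Lemma A.1.** *If $\eta$ is admissible and $\phi$ is the product of $\mathcal K$ and a monomial, then*

$$\sup_x|M_x(\phi,\eta)-EM_x(\phi,\eta)|=O(a)\quad a.s.$$

*Proof.* Write $D_\psi(x)=M_x(\psi,\eta)-EM_x(\psi,\eta)$ and $\lambda=(\log n)/a$.

We first fix $x$. Let $\psi$ be any bounded Borel function vanishing outside $[-2,2]^d$. Then $M_x(\psi,\eta)=\sum_i\xi_i$ is a sum of independent subject contributions, and $|\xi_i|\le C_0R_i^r/n$ by (A.2).

If $J$ and $J'$ together contain $l$ distinct indices, then $V_{iJ}$ and $V_{iJ'}$ both lie in $x+H[-2,2]^d$ with probability at most $Ch^lb$. There are at most $4(m_i)_l$ such pairs, and $EF_{iJ}F_{iJ'}\le EF_{11}^{2r}<\infty$ by Hölder's inequality. Hence (A.1) gives

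$$\sum_iE\xi_i^2\le C_1a^2/\log n. \tag{A.4}$$

Here $C_0$ and $C_1$ depend on $\psi$ only through a bound on $\|\psi\|_\infty$. By (A.1) and (A.2),

$$\sum_i|\lambda\xi_i|^q\le\Lambda:=C_0^q\,\frac{\log n}{n}\sum_{i=1}^nR_i^{rq},\qquad\Lambda=O(\log n)\quad\text{a.s.}, \tag{A.5}$$

and $\Lambda$ does not depend on $x$.

The inequality $e^{y-|y|^q}\le1+y+y^2$ holds because $e^y\le1+y+y^2$ for $y\le1$, while the left side is at most one for $y>1$. Apply it to each $\lambda\xi_i$. Independence, the bound $1+y\le e^y$ and (A.4) yield

$$Ee^{\lambda D_\psi(x)-\Lambda}\le\prod_ie^{-\lambda E\xi_i}\big(1+\lambda E\xi_i+\lambda^2E\xi_i^2\big)\le\exp\Big(\lambda^2\sum_iE\xi_i^2\Big)\le n^{C_1}. \tag{A.6}$$

We now pass to the supremum. Write $\phi(u)=\prod_k\phi_k(u_k)$, where each $\phi_k$ is Lipschitz and vanishes outside $[-1,1]$. Integrating the derivative of $c\mapsto-e^{-c}\phi_k(s-c)$ over $[0,\infty)$ proves the identity in (2) for $\phi_k$. Choose

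$$\psi(u)=\prod_k(\phi_k+\phi_k')(u_k),\qquad\pi(c)=\prod_ke^{-c_k}I(c_k\ge0),$$

with $\phi_k'=0$ where the derivative does not exist. This $\psi$ is bounded and vanishes outside $[-1,1]^d$, and $\phi$ is the convolution $\pi*\psi$. Therefore

$$D_\phi(x)=\int\pi(c)D_\psi(x+Hc)\,dc. \tag{A.7}$$

The function $\pi$ is a probability density bounded by one, and $D_\psi$ vanishes outside $[-1,2]^d$. By Jensen's inequality, for every $x$,

$$e^{\lambda D_\phi(x)}\le\int\pi(c)e^{\lambda D_\psi(x+Hc)}\,dc\le W:=1+\frac1v\int_{[-1,2]^d}e^{\lambda D_\psi(x')}\,dx'. \tag{A.8}$$

The variable $W$ does not depend on $x$. By (A.6) and $v\ge1/n$, we have $E(We^{-\Lambda})\le1+27n^{C_1+1}$. Markov's inequality and the Borel–Cantelli lemma show that, almost surely, $We^{-\Lambda}\le n^{C_1+3}$ for all large $n$. With (A.5),

$$\sup_xD_\phi(x)\le\frac{\Lambda+(C_1+3)\log n}{\lambda}=O(a)\quad\text{a.s.}$$

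Replacing $\eta$ by $-\eta$ gives the lower bound. □

The next lemma contains both theorems.

**Lemma A.2.** *Let $\theta$ have bounded second-order partial derivatives on $[0,1]^d$, and let $\eta$ be admissible with $E(\eta_{iJ}\mid V_{iJ})=0$. Let $y_{iJ}$ and $\Delta_n\ge0$ be any random variables such that, almost surely for all large $n$,*

$$|y_{iJ}-\theta(V_{iJ})-\eta_{iJ}|\le\Delta_nF_{iJ}\quad\text{for all }i,J.$$

*Let $\widehat\theta$ be the smoother (3) if $r=1$, or (4) if $r=2$, applied to the responses $y_{iJ}$. Almost surely, $\widehat\theta$ is uniquely defined on $[0,1]^d$ for all large $n$, and*

$$\|\widehat\theta-\theta\|_\infty=O(h^2+b^2+\delta+\Delta_n).$$

*Proof.* Let $\mathbf p(u)=(1,u_1,\dots,u_d)^{\mathrm T}$. The rescaled design matrix at $x\in[0,1]^d$ is $\mathbf S_x=v^{-1}M_x(\mathcal K\mathbf p\mathbf p^{\mathrm T},1)$, and

$$E\mathbf S_x=\int\mathcal K(u)\mathbf p(u)\mathbf p(u)^{\mathrm T}f_V(x+Hu)\,du.$$

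As $h,b\le1/2$, the set $\{u:x+Hu\in[0,1]^d\}$ contains one of the $2^d$ cubes whose sides are $[-1,0]$ or $[0,1]$. The integral of $\mathcal K\mathbf p\mathbf p^{\mathrm T}$ over each such cube is positive definite, because $\mathcal K$ has mass $2^{-d}$ there and a nonzero affine function vanishes only on a null set. Thus the eigenvalues of $E\mathbf S_x$ are bounded away from zero, uniformly in $x$ and $n$. Lemma A.1 gives $\sup_x\|\mathbf S_x-E\mathbf S_x\|=O(\delta)\to0$. Almost surely, then, the fit is unique for large $n$ and $\sup_x\|\mathbf S_x^{-1}\|\le C$.

Let $\ell_x$ be the first-order Taylor polynomial of $\theta$ at $x$. Least squares reproduces affine functions, so $\widehat\theta(x)-\theta(x)$ is the first coordinate of

$$\mathbf S_x^{-1}\,v^{-1}M_x\big(\mathcal K\mathbf p,\;y-\ell_x(V)\big).$$

In every term with nonzero kernel weight, $\|\mathbf p\|\le2$ and, by Taylor's theorem and $F_{iJ}\ge1$,

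$$|y_{iJ}-\ell_x(V_{iJ})-\eta_{iJ}|\le C(h^2+b^2+\Delta_n)F_{iJ}.$$

Consequently,

$$|\widehat\theta(x)-\theta(x)|\le\frac Cv\|M_x(\mathcal K\mathbf p,\eta)\|+\frac Cv(h^2+b^2+\Delta_n)M_x(\mathcal K,F).$$

The vector $M_x(\mathcal K\mathbf p,\eta)$ has mean zero, so it is $O(a)=O(v\delta)$ by Lemma A.1. The same lemma and (A.3) give $M_x(\mathcal K,F)=O(v+a)=O(v)$. Both bounds hold uniformly in $x$, almost surely. □

*Proof of Theorem 1.* Put $e_{ij}=U_i(T_{ij},Z_i)+\varepsilon_{ij}$. Then $1+|e_{ij}|\le F_{ij}$, and $E(e_{ij}\mid T_{ij},Z_i)=0$ by (A3). Apply Lemma A.2 with $r=1$, $\theta=\mu$, $y_{ij}=Y_{ij}$, $\eta_{ij}=e_{ij}$ and $\Delta_n=0$. □

*Proof of Theorem 2.* For $J=(j,k)$ put $\eta_{iJ}=e_{ij}e_{ik}-G(V_{iJ})$. This array is admissible because $G$ is bounded, and $E(\eta_{iJ}\mid V_{iJ})=0$ by (A3) because $j\ne k$. With $\rho_n=\|\widehat\mu-\mu\|_\infty$,

$$|G_{ijk}-e_{ij}e_{ik}|\le\rho_n(|e_{ij}|+|e_{ik}|)+\rho_n^2\le(\rho_n+\rho_n^2)F_{iJ}.$$

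By Theorem 1, $\rho_n=O(1)$ and hence $\rho_n+\rho_n^2=O(h_{\mu t}^2+h_{\mu z}^2+\delta_{n1})$ almost surely. Apply Lemma A.2 with $r=2$, $\theta=G$, $y_{iJ}=G_{ijk}$ and $\Delta_n=\rho_n+\rho_n^2$. □

**Remark A.1.** Both theorems remain true if $K$ is Lipschitz on $[-1,1]$ but jumps at $\pm1$. Only the choice of $\pi$ and $\psi$ in Lemma A.1 changes. By linearity assume $\eta\ge0$. Let $\pi$ be the uniform density on $B=(0,1/n)^d$, and let $\psi(u)=\sup_{c\in B}\phi(u+c)$. This function is lower semicontinuous, is bounded by $\|\phi\|_\infty$, vanishes outside $[-2,2]^d$, and satisfies $\phi\le\pi*\psi$.

Outside a layer of volume $O(1/n)$ around the boundary of $[-1,1]^d$, we have $|\psi-\phi|\le C/n$. Hence $\int(\pi*\psi-\phi)=\int(\psi-\phi)\le C/n$, and (A.1) and (A.3) give $D_\phi\le D_{\pi*\psi}+Ca$. The bound (A.8) applies to $\pi*\psi$ with $n^d/v$ in place of $1/v$, which only raises the power of $n$. So $\sup_xD_\phi(x)\le O(a)$ almost surely, and the same argument applies to $-\phi$.
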